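# Bayesian learning and the possibility of permanent reputations with statistically identified actions

Claude

*Autonomous unpublished manuscript*

**Summary.** Take any finite two-player game, any discount factor in (0,1) and any ε > 0. We add side actions, which create no surplus, and a public signal which has full support and statistically identifies every action profile. Both are specially constructed and depend on the game, the discount factor and ε. With complete information, no Nash, correlated or mediated equilibrium of the resulting repeated game has a total payoff more than ε above that of the best correlated equilibrium of the original one-shot game.

Now let each player, independently and with probability ε, be of a second type who is indifferent among outcomes (or committed to a private strategy). Then for every feasible payoff of the original game there is a Bayesian equilibrium in which two normal players earn that payoff, up to ε, in the long run. Their beliefs about each other's types never change, and no limit point of their forecasts is an equilibrium outcome of the game they are playing. Full support and identification therefore guarantee neither the convergence found by Jordan (1995) and Nyarko (1998) nor the disappearance of reputations.

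**JEL Classification Numbers:** C72, C73, D82, D83.

## 1 Introduction

### 1.1 Discussion of main ideas

Suppose that the players of a discounted repeated game are unsure of one another's payoffs. Can this uncertainty matter forever? When actions are observed and types are independent, it cannot. Jordan (1995) proved that under a common prior the limit points of forecasts are Nash equilibrium outcomes of the true game. Nyarko (1998) replaced the common prior by an ex ante absolute continuity condition, (GGH).

These theorems do not require types to be learned. As Nyarko's formulation makes clear, they concern each player's behavior averaged over her possible types, and this average eventually serves the true type as well as her own strategy does. Private information is either revealed or becomes irrelevant.

We ask whether that alternative survives when actions are observed with noise. Two difficulties are familiar. Signals may fail to identify actions, so that wrong conjectures persist (Fudenberg and Levine 1993; Kalai and Lehrer 1995). Also, private histories may correlate play (Lehrer 1991). The usual remedies are to impose a rank condition and to accept correlated equilibria as limits. Under full support and identification, Cripps, Mailath and Samuelson (2004, 2007) indeed show that a single informed player cannot keep a reputation for noncredible behavior. It is natural to conjecture that these two conditions make private information transient in general.

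We show that the conjecture is false. In our construction:

- There are two players, two types of each, and a common prior under which types are independent. The absolute continuity conditions of Nyarko and of Kalai and Lehrer (1993) both hold.
- The public signal has full support and identifies the entire action profile.
- The discount factor is arbitrary, and both players are normal with probability as close to one as we please.
- Long-run play can approximate any distribution over the action profiles of a given game, while no equilibrium of the true game improves appreciably on the best total payoff of a one-shot correlated equilibrium. This is so even with a mediator.

The reason is that identifying actions does not identify strategies. Our players know, at every date, the exact distribution of the opponent's current action. They never learn how he would respond to a deviation.

The result is a possibility theorem. We design the side actions and the signal, and we exhibit particular equilibria. We make no claim about generic signals or about all equilibria.

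### 1.2 Example (*a partnership with a side bet*)

Two partners repeatedly play the following game.

| | WORK | SHIRK |
|---|---|---|
| **WORK** | 1/2, 1/2 | −1, 1 |
| **SHIRK** | 1, −1 | 0, 0 |

Each privately receives a weak test. It is a fair coin if both worked and is slightly biased towards "bad" otherwise. On the side they play matching pennies for a large stake. With complete information the bet is of no use. Tying it to the tests deters one partner only by encouraging the other to the same extent.

Suppose now that each partner may be an *inspector*. An inspector can foresee his opponent's penny. He lets her win when his test is good and makes her lose when it is bad. As long as she works, the bet looks exactly like a fair coin, and she learns nothing. If she shirks, she expects to lose. With a large enough stake, a small chance of facing an inspector keeps both partners at work forever.

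A normal partner must be stopped from hiding her penny, and from foreseeing her opponent's. For this the partners first make a two-period exchange, in which each chooses one of two *modes* and obtains a *key*. Equal modes give equal keys, up to a little noise. Different modes give independent keys. The two normal types use different modes and play their keys as their pennies. An inspector uses the mode of his normal opponent, and sanctions her if her penny differs from his key. To spy on a normal opponent she would have to change mode, and she would then lose the key that an inspector checks.

Finally, actions are identified through occasional public audits. A mode is a relation between two consecutive choices, each of which is uniformly distributed. The exchange starts afresh after every audit, so audits reveal nothing about modes.

## 2 The model

### 2.1 Some terminology

There are two players. We write $i$ ("she") for one of them and $j$ ("he") for the other. The set of probabilities on $X$ is $\Delta(X)$. When $X$ is finite, $\|\cdot\|$ is the $\ell^1$ norm. Probabilities on sequence spaces carry the weak topology.

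### 2.2 Actions, signals and strategies

At each date $t=1,2,\dots$ player $i$ chooses an action in a finite set $S_i$. Given the profile $s\in S=S_1\times S_2$, a public signal is drawn from a finite set $Y$ with probabilities $\pi(y\mid s)$. Monitoring has *full support* if every $\pi(y\mid s)$ is positive. It has *full rank* if the vectors $\pi(\cdot\mid s)$, $s\in S$, are linearly independent.

A player's history consists of her own past actions and the past signals. A strategy assigns a mixed action to each history. It is called *private* if it depends on her own past actions.

### 2.3 The type space and payoffs

A *normal* player $i$ has stage payoff $U_i(s)$ and discount factor $\delta\in(0,1)$. Under full rank every function of $s$ is the conditional expectation of a function of $y$. We may therefore regard realized payoffs as functions of the public signal.

The other type, the *inspector*, has a constant payoff. He may equally be regarded as a commitment type. Player $i$ is an inspector with probability $\rho_i$, independently of the other player, and this prior is common.

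A *Bayesian equilibrium* assigns a strategy to each type so that each normal type maximizes her expected discounted payoff. Under full support, such an equilibrium can be made sequentially rational by changing it only after a player's own deviations.

### 2.4 The beliefs of players

Player $i$'s *posterior* is the probability that $j$ is an inspector, given her history. Her *forecast* is the conditional distribution of future signals given her type and history. The *public forecast* conditions the common prior on past signals alone. It corresponds to the belief, not conditioned on types, in Nyarko's theorem.

### 2.5 Nash and mediated equilibria

The *true game* is the repeated game in which both players are known to be normal. A *mediator* privately recommends an action to each player at each date. He draws the recommended profile from a distribution which may depend on all past recommendations and signals. We have a *mediated equilibrium* of the true game if obedience is optimal for each player (see Forges 1986).

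Let $\mathrm{MD}\subseteq\Delta(Y^\infty)$ be the set of signal distributions of mediated equilibria. Since a mediator can run the players' strategies for them, MD contains the signal distributions of all Nash and correlated equilibria.

### 2.6 Extensions of a one-shot game

Let $G$ be a two-player game with finite action sets $A_i$ and payoffs $u_i:A\to[-1,1]$, where $A=A_1\times A_2$. Let $W(G)$ be the largest value of $u_1+u_2$ in a correlated equilibrium of $G$.

An *extension* of $G$ consists of finite sets $C_i$ of side actions, a signal distribution on the profiles of actions in $S_i=A_i\times C_i$, and payoffs

$$U_i(a,c)=u_i(a)+h_i(c),\qquad h_1(c)+h_2(c)\le 0 .$$

Side actions can thus transfer or destroy surplus, but cannot create it.

## 3 Permanent reputations

**Theorem 3.1.** Let $G$ be as in Section 2.6 and let $\delta,\varepsilon\in(0,1)$. There is an extension of $G$, with full support and full rank, which has the following properties.

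**(a)** In every mediated equilibrium of the true game, and for every date $T$,

$$(1-\delta)\sum_{t\ge T}\delta^{t-T}E\,[U_1(s_t)+U_2(s_t)]\le W(G)+\varepsilon .$$

**(b)** For every $p\in\Delta(A)$ and all $\rho_1,\rho_2\in[\varepsilon,1)$ there is a Bayesian equilibrium in which, conditional on both players being normal, the following hold almost surely.

1. Each player's posterior equals the prior at every date.
2. The empirical distribution of the profiles played in $G$ converges to a limit within $\varepsilon$ of $p$. Each player's average payoff converges to a limit within $\varepsilon$ of $u_i(p)$.
3. No limit point of either player's forecasts, or of the public forecasts, lies in MD.

With $\rho_1=\rho_2=\varepsilon$, the conditioning event has probability $(1-\varepsilon)^2$. In the partnership of Section 1.2, no equilibrium of the true game gives a total payoff above $\varepsilon$. Yet two normal partners can earn a long-run total of at least $1-2\varepsilon$.

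The extension depends on $\varepsilon$. Once it is fixed, still smaller doubts have permanent effects with positive probability.

**Corollary 3.2.** Take the extension constructed for Theorem 3.1. For every $p\in\Delta(A)$ and all $\rho_1,\rho_2\in(0,1)$ there is a Bayesian equilibrium in which the following event has positive probability: both players are normal, their posteriors are eventually constant and at least $\varepsilon$, and conclusions 2 and 3 hold.

All proofs are in the Appendix.

## 4 Comparison with Cripps, Mailath and Samuelson (2004)

Cripps, Mailath and Samuelson (2004, 2007) study games with one informed player. Özdoğan (2014) extends their conclusion to two informed players in a class of games with one-sided moral hazard. Theorem 3.1 contradicts none of these results. It shows that full support and identification do not suffice to extend them to all games with uncertainty on both sides and private strategies.

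The next proposition explains why our construction needs doubts on both sides. It is a simple case of the averaging argument of Jordan and Nyarko.

**Proposition 4.1.** Suppose that monitoring has full rank and that $\rho_1,\rho_2\in[0,1)$. Consider a Bayesian equilibrium in which all type pairs of positive probability induce the same distribution on $Y^\infty$. Then that distribution is generated by a Nash equilibrium of the true game. In particular this is so if $\rho_2=0$ and player 2's posterior never changes.

In the equilibria of Theorem 3.1, three of the four type pairs induce the same signal distribution. The fourth does not, since two inspectors sanction each other often. Each normal player is kept from imitating an inspector by the risk of meeting one. Two normal players never see such an encounter, so they never learn that the risk is absent.

## 5 Some related literature

Reputations are known to persist if types are occasionally replaced (Ekmekci, Gossner and Wilson 2012) or if records are limited (Liu and Skrzypacz 2014). Here types are fixed and nothing is forgotten. Kaji, Kandori and Yamamoto (2026) show that an optimizing learner with a correctly specified model can remain wrong about the effects of actions she does not take. Our players know the immediate consequences of all their actions.

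Luo and Wolitzky (2025) also distinguish between identifying actions and identifying strategies. They derive payoff bounds for one patient player. Fudenberg and Maskin (1986) use commitment types tailored to a target payoff, as we do, in finitely repeated games with observed actions.

The construction borrows several ideas. That balanced transfers cannot discipline a team is due to Holmström (1982); see also Radner, Myerson and Maskin (1986). Our test responds to two shirkers as it does to one, which blocks the secret recommendations of Rahman and Obara (2010). Kandori and Obara (2006) use a player's own past action to interpret a public signal. Lehrer and Sorin (1997) send private messages through a public announcement by encrypting them with private inputs. The exchange of keys combines one-out-of-two oblivious transfer (Even, Goldreich and Lempel 1985) with the idea of conjugate coding (Wiesner 1983). No computational assumption is used.

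## 6 Conclusion

With observed actions and independent types, private information about one's own payoffs is eventually revealed or irrelevant. We have shown that with noisy but statistically identified actions it can be neither, even when there is very little of it. Our construction uses exact symmetries of the signal and exact indifference among some side actions. Whether reputations can be permanent on an open set of full-support signal distributions remains open.

## Appendix

### Proof of Theorem 3.1

#### Step 1. The extension

A *sign* is an element of $\{-1,+1\}$. A random sign is *fair* if it has mean zero. Put $\iota_1=1$ and $\iota_2=-1$. A side action of player $i$ consists of

- a *declaration* $e_i\in A\cup\{\emptyset\}$;
- a *sanction* $d_i\in\{0,1\}$;
- seven signs: a *penny* $b_i$, two *cards* $x_i(+1)$ and $x_i(-1)$, a *query* $q_i$, and three *masks*.

Her payoff is

$$U_i=u_i(a)+\mathbf 1\{e_i=\emptyset\}-\mathbf 1\{e_j=\emptyset\}+\iota_iKb_1b_2-Md_j .$$

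A profile is *in order* if $e_1=e_2=a$.

With probability $\eta$, whatever the actions, the date is an *audit*. The signal then says so and gives a report on each player. The two reports are drawn independently. Each equals the player's action with probability $1/2$ and is otherwise uniform on $S_i$.

At any other date three signs are drawn for each player $i$:

- a *card reading*, equal to $x_j(q_i)$ times an error;
- a *penny reading*, equal to $b_j$ times an error;
- a *test* $z_i$, with mean $0$ if the profile is in order and mean $-\lambda$ otherwise.

Each error is a sign equal to $-1$ with probability $\xi$. Given the profile, the errors and tests are independent. Each of $i$'s three signs is multiplied by the corresponding mask of $i$, and the six products form the public signal. Each player can thus recover her own three signs. It is convenient to suppose that errors are also drawn, but not used, at audits.

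For $\eta,\xi,\lambda\in(0,1)$ the signal has full support. It has full rank because the matrix of audit reports is the tensor product of two invertible matrices.

We now choose the constants. For $p\in\Delta(A)$ let

$$R(p)=\max_{i}\ \max_{\phi:A_i\to A_i}\ \sum_a p(a)\,[u_i(\phi(a_i),a_j)-u_i(a)] .$$

The function $R$ is continuous and nonnegative, and it vanishes exactly at correlated equilibria. It is therefore bounded away from zero on the compact set where $u_1+u_2\ge W(G)+\varepsilon/2$. Hence for some $\Lambda>0$,

$$u_1(p)+u_2(p)\le W(G)+\varepsilon/2+\Lambda R(p)\qquad\text{for all }p. \tag{A.1}$$

Put $\beta=\delta/2$ and fix an integer $N\ge4(|A|+8)/\varepsilon$. For $\lambda\in(0,1)$ define

$$K=\frac{16N}{\varepsilon\lambda\beta^N},\qquad M=\frac{4(2K+5)}{\varepsilon(1-\delta)\beta^{N+2}},\qquad B=\frac{M+K+2}{1-\delta},\qquad H=\lceil\lambda^{-1/2}\rceil .$$

Every discounted sum of a player's payoffs is at most $B$ in absolute value. The product $\lambda B$ is bounded on $(0,1)$, by $C$ say. As $\lambda\to0$ we have $\lambda H\to0$ and $B\delta^H\to0$. Fix $\lambda$ so small that

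$$\lambda H\le\tfrac12,\qquad 9\Lambda C\lambda H\le1,\qquad 4B\delta^H\le1,\qquad \frac{6\lambda}{1-\delta}+6\lambda B\delta^H\le1. \tag{A.2}$$

Finally choose $\xi,\eta\in(0,1/2)$ so small that

$$(1-2\xi)^4\ge\tfrac12,\quad 5\xi M\le\tfrac\varepsilon2,\quad \Lambda(12C+2)\eta B\le\tfrac\varepsilon2,\quad 15\xi M+4\eta B<(1-\delta)\beta^4, \tag{A.3}$$

and that the distribution on $\{1,\dots,N+4\}$ with weights proportional to $(1-\eta)^{n-1}$ is within $\varepsilon/4$ of the uniform one. Note that $\delta(1-\eta)\ge\beta$.

#### Step 2. Proof of (a)

Fix a mediated equilibrium. Let $F_t$ be the event that $s_t$ is in order, and put $V_{it}=\sum_{k\ge1}\delta^kU_i(s_{t+k})$. Define

$$D_t=\big[(1-\lambda z_{1t})(1-\lambda z_{2t})-1\big]\,\mathbf 1\{F_t\text{ and no audit at }t\}.$$

Then $|D_t|\le3\lambda\mathbf 1_{F_t}$.

Given $\phi:A_i\to A_i$, consider the following deviation of player $i$. At date $t$ she replaces the recommended $a_i$ by $\phi(a_i)$ and declares $\emptyset$. In all other respects, and at all other dates, she obeys.

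After this deviation the date $t$ profile is never in order. If there is no audit, the likelihood of the signal is therefore multiplied by $1+D_t$, *whichever player deviates*. The case of an audit changes her expected continuation payoff by at most $2\eta B$. Since obedience is optimal,

$$E[u_i(\phi(a_{it}),a_{jt})-u_i(a_t)]+P(e_{it}\ne\emptyset)\le-E[D_tV_{it}]+2\eta B. \tag{A.4}$$

Take $\phi$ to be the identity and add over the players. The bets and the unit transfers cancel in $V_{1t}+V_{2t}$, so

$$|V_{1t}+V_{2t}|\le\frac2{1-\delta}+2B\delta^H+M\sum_{k=1}^H\delta^k(d_{1,t+k}+d_{2,t+k}).$$

Since $P(e_{it}\ne\emptyset)\ge P(F_t)$, the last inequality of (A.2) gives

$$P(F_t)\le3\lambda M\sum_{k=1}^H\delta^kE[d_{1,t+k}+d_{2,t+k}]+4\eta B .$$

Average over $t\ge T$ with weights $(1-\delta)\delta^{t-T}$. Let $w$ be the average of $P(F_t)$, let $L$ be the average of $M\,E[d_{1t}+d_{2t}]$, and let $\bar p$ be the average distribution of $a_t$. Each of the $H$ values of $k$ contributes at most $3\lambda L$, so

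$$w\le3\lambda HL+4\eta B. \tag{A.5}$$

Averaging (A.4) for a general $\phi$ now gives

$$R(\bar p)\le3\lambda Bw+2\eta B\le9C\lambda HL+(12C+2)\eta B .$$

The total payoff in (a) equals $u_1(\bar p)+u_2(\bar p)-L$. By (A.1)–(A.3) it is at most $W(G)+\varepsilon$.

#### Step 3. The strategies

Fix $p$. Choose $a^1,\dots,a^N\in A$ whose empirical distribution is within $|A|/N$ of $p$. Fix a mixed Nash equilibrium $\alpha$ of $G$.

The *default* action draws $a_i$ from $\alpha_i$, sets $e_i=\emptyset$ and $d_i=0$, and draws seven fresh independent fair signs. Both types use the default for every component not mentioned below.

Play proceeds in *rounds* of $N+4$ dates. An audit ends the current round, and a new one begins at the next date. Neither type uses information from earlier rounds. The *mode* of player $i$ is $k_i=\iota_i$ if she is normal and $k_i=-\iota_i$ if she is an inspector.

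*Date 1.* She plays the default. Call her cards $x_i$ and her query $q_i$.

*Date 2.* Her query is $q_i'=k_iq_i$. Her cards $x_i'$ are uniform subject to

$$x_i'(+1)\,x_i'(-1)=x_i(+1)\,x_i(-1). \tag{A.6}$$

Under (A.6), for each sign $k$ the product $c_i(k)=x_i(q)x_i'(kq)$ does not depend on the sign $q$. Her *key* $r_i$ is $c_i(k_i)$ times her two card readings.

*Work dates* $3,\dots,N+2$. At the $n$-th of these she plays $a_i^n$ and declares $a^n$.

*Bet date* $N+3$. A normal player $i$ plays $b_i=r_i$. An inspector $j$ privately selects one work date uniformly. Writing $z$ for his test at that date, he plays $b_j=\iota_ir_jz$.

*Date* $N+4$. An inspector sanctions if and only if his penny reading at the bet date differs from his key. A normal player sanctions according to a fresh draw, with probability

$$\hat\xi=\tfrac12\big[1-(1-2\xi)^5\big]\le5\xi .$$

This is the probability that a product of five errors equals $-1$.

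We distinguish two kinds of deviation by a normal player $i$. She *cheats* if at date 2 she violates (A.6) or chooses $q_i'\ne\iota_iq_i$, or if at the bet date she plays $b_i\ne r_i$. She *shirks* if at a work date she departs from the prescribed pair $(a_i,e_i)$. The profile at a work date is in order exactly when she does not shirk.

#### Step 4. What a player can learn

In the next lemma, $d_j$ denotes the sanction which $j$ will choose if the round reaches its last date.

**Lemma A.1.** Let $i$ use any pure strategy and let $j$ follow Step 3. In any round, her observations before the bet date have the same distribution against both types. Suppose that the round reaches the bet date, and condition on her history at that date.

(i) If she does not cheat in the round and $j$ is normal, then $b_j$ is fair, $P(d_j=1)=\hat\xi$, and $b_j$ and $d_j$ are independent.

(ii) Suppose that she does not cheat in the round, that she shirks at $n$ of its dates, and that $j$ is an inspector. Then $P(d_j=1)=\hat\xi$. Given $d_j$, each value of $b_j$ has probability at least $(1-\lambda n/N)/2$. Her expected payoff from the bet is $-(1-2\xi)^4\lambda Kn/N$.

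(iii) If she cheats in the round and $j$ is an inspector, then $P(d_j=1)\ge1/2$.

*Proof.* Because $j$'s masks are fresh and fair, his three published signs tell her nothing. Before the bet date the two types differ only in the relation between $q_j$ and $q_j'$. These queries affect her observations only through an audit. An audit ends the round, so it reports on at most one of them, and either one is fair and independent of his other choices. This proves the first assertion.

Now condition on her history at the bet date, and let $q,q'$ be her two queries. For each $q$, the cards $x_j(q)$, $x_j'(+1)$ and $x_j'(-1)$ are independent and fair, since the unread card $x_j(-q)$ is fair. She has seen only noisy readings of $x_j(q)$ and $x_j'(q')$. It follows that, given her history, the following variables are mutually independent:

- the unread card $x_j'(-q')$, which is fair;
- the query $q_j$, which is fair;
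- the four errors in the two players' card readings at dates 1 and 2, and the error in $j$'s coming penny reading, each with its original distribution;
- if $j$ is an inspector, his selected test $z$, which has mean $-\lambda n/N$ when she has shirked $n$ times.

The cards $x_j(q)$ and $x_j'(q')$ are functions of her history and her two errors.

In case (i), $q'=\iota_iq$ and $k_j=-\iota_i$. Thus $c_j(k_j)=x_j(q)x_j'(-q')$, and $b_j=r_j$ has the unread card as a factor. It is therefore fair. The sanction is a fresh draw.

In case (ii), both modes equal $\iota_i$. Each key is then $c_1(\iota_i)c_2(\iota_i)$ times two errors, so $r_ir_j$ is the product of the four card errors. Since $b_i=r_i$, he sanctions exactly when the product of all five errors is $-1$. Given these errors, $b_j$ is a known sign times $z$. Her payoff from the bet is $\iota_iKb_ib_j=Kr_ir_jz$. The three claims follow.

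In case (iii), his key is $c_j(\iota_i)\,x_i(q_j)\,x_i'(\iota_iq_j)$ times two errors. If $q'\ne\iota_iq$, then $c_j(\iota_i)=x_j(q)x_j'(-q')$ has the unread card as a factor. If her cards violate (A.6), then $x_i(q_j)x_i'(\iota_iq_j)$ changes sign with $q_j$. In either case his key is fair, and he sanctions with probability $1/2$. If she cheats only with her penny, he sanctions with probability $1-\hat\xi\ge1/2$. □

Her observations at the last two dates of a round depend on $j$'s type only through $(b_j,d_j)$. Consider the likelihood ratio, inspector to normal, of a history in which she has not cheated. It is a product of one factor for each complete or partial round. By the lemma, the factor equals one if she has not shirked in that round, and it is always at least $1-\lambda$. Since $(1-\lambda)^H\ge1/2$, we obtain two facts.

**(P1)** Until she first shirks or cheats, her posterior equals $\rho_j$.

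**(P2)** If she first shirks at date $\tau$, her posterior is at least $\varepsilon/2$ at every date up to $\tau+H$ before which she has not cheated.

#### Step 5. Optimality

All payoffs in this step are discounted sums, evaluated at the date under discussion. The timing of rounds is independent of actions and types.

*Cheating.* Suppose that she has not yet cheated, that her posterior is at least $\varepsilon/2$, and that she cheats now. The last date of the round is at most $N+2$ dates away. By Lemma A.1(iii), whatever she does later, her expected payoff is at most

$$\frac{K+2}{1-\delta}-\frac\varepsilon2\cdot\frac12\,\beta^{N+2}M=-\frac{K+3}{1-\delta}.$$

By (i) and (ii), following the prescribed strategy from now on yields at least $-(K+2+5\xi M)/(1-\delta)$, which is larger. So cheating is worse than returning to the prescribed strategy.

*Strategies which never cheat.* Start at a date $\tau$ which is either the first date of the game or a work date reached without shirking or cheating. Compare a continuation which never cheats with the prescribed one, term by term.

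- Expected sanctions are the same, by (i) and (ii).
- Except at bet dates, $j$'s penny is fresh and fair, so the bet has mean zero.
- Except at work dates, the default maximizes the expectation of $u_i+\mathbf 1\{e_i=\emptyset\}$.
- At a work date, shirking raises that term by at most $3$.
- At a bet date, the bet has mean zero against a normal opponent. Against an inspector, each shirk in the round lowers its mean by $(1-2\xi)^4\lambda K/N$.

The bet date comes at most $N$ dates after a shirk. Against an inspector, the expected discounted cost of a shirk is thus at least $\beta^N\lambda K/(2N)=8/\varepsilon$. Writing $\mu_t$ for her posterior at date $t$, her gain over the prescribed strategy is at most

$$E\sum_{t\ge\tau}\delta^{t-\tau}\,\mathbf 1\{\text{she shirks at }t\}\Big(3-\frac{8\mu_t}{\varepsilon}\Big). \tag{A.7}$$

*Arbitrary strategies.* Take any pure strategy and a history, at date $\tau$, at which it first shirks or cheats. We claim that switching there to the prescribed strategy does not lower her payoff. If the deviation is cheating, this follows from (P1) and the bound on cheating.

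If the deviation is shirking, modify the strategy twice. First, whenever it is about to cheat for the first time at a date up to $\tau+H$, switch to the prescribed strategy. By (P2) and the bound on cheating, this does not lower her payoff. Second, switch to the prescribed strategy after date $\tau+H$ in every case. This costs at most $2B\delta^H\le1/2$.

The modified strategy never cheats. It shirks at $\tau$, and it shirks only when $\mu_t\ge\varepsilon/2$. By (A.7) it earns at least $1$ less than the prescribed strategy. The original strategy therefore earns at least $1/2$ less, which proves the claim.

Every strategy is thus no better than one which never shirks or cheats. By (A.7), such a strategy is no better than the prescribed one. The strategies of Step 3 form a Bayesian equilibrium.

#### Step 6. Proof of conclusions 1–3

Conclusion 1 is (P1).

Let $Q$ be the distribution of play when both players are normal. Under $Q$ the rounds are independent, identically distributed and of bounded length. By the strong law, the long-run share of the $n$-th position in a round is proportional to $(1-\eta)^{n-1}$. The empirical distribution on $A$ therefore converges to some $f$ with

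$$\|f-p\|\le\frac\varepsilon4+\frac8{N+4}+\frac{|A|}N\le\frac\varepsilon2 .$$

The unit transfers cancel, the bets have mean zero, and sanctions cost each player at most $5\xi M\le\varepsilon/2$ per date on average. This proves conclusion 2.

By full rank, the quantities $w$ and $L$ of Step 2, with $T=1$, are integrals of continuous functions on $Y^\infty$. So (A.5) defines a closed set of signal distributions which contains MD.

Now condition $Q$ on any public history, or on any history of one player. If the next four dates are not audits, one of the next five is a work date. The conditional distribution of the future therefore has

$$w\ge(1-\delta)\beta^4\qquad\text{and}\qquad L\le10\xi M .$$

The same bounds hold at every limit point of such distributions. By (A.2) and (A.3) they contradict (A.5).

By Step 4, a normal player's observations have the same distribution against both types. Her forecasts are thus conditional distributions of $Q$, and conclusion 3 holds for them.

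For the public forecasts we use the theorem of Blackwell and Dubins (1962). It states that if one probability on $Y^\infty$ is absolutely continuous with respect to another, then almost surely under the first, their conditional distributions of the future given the past merge in total variation. The signal distribution under $Q$ is absolutely continuous with respect to that under the common prior. So, $Q$-almost surely, the public forecasts have the same limit points as the conditional distributions of $Q$ given past signals. This proves conclusion 3 and the theorem. □

### Proof of Corollary 3.2

Begin with $m$ preliminary dates. At these dates both types play the default, except that an inspector's query is $+1$ and a normal player's is $-1$. Let $Z$ be the event that all $m$ dates are audits and that every report on each player lies in the support of that player's mixed action as an inspector.

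If $Z$ fails, both types play the default forever. If $Z$ occurs, both play the default with $d_i=1$ for one date and then follow Step 3.

On $Z$, each report multiplies the likelihood ratio in favor of the inspector by at least a constant greater than one. For large $m$, both posteriors are therefore at least $\varepsilon$ on $Z$, and Steps 4–6 apply to the continuation. The default is a best reply to itself, and a player's own sanction does not affect her payoff. Play after date $m$ is thus optimal.

After date $m$, a normal player's value is at most $-M+1/(1-\delta)$ on $Z$. Off $Z$ it is a constant which is at least $-1/(1-\delta)$. Since $M>2/(1-\delta)$, she prefers that $Z$ fail. Her preliminary actions do not affect the reports on her opponent. The prescribed ones lie outside the inspector's support, so they minimize the probability of $Z$. They also maximize her current payoff.

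We therefore have a Bayesian equilibrium. By full support, $Z$ has positive probability when both players are normal. □

### Proof of Proposition 4.1

Let $\sigma_i$ be the strategy of the normal player $i$. Let $\bar\sigma_i$ be the mixture of the strategies of her types, with the prior weights. By the definition of equilibrium, $\sigma_i$ is a best reply to $\bar\sigma_j$.

By hypothesis, $(\sigma_i,\bar\sigma_j)$ and $(\bar\sigma_i,\bar\sigma_j)$ induce the same signal distribution. Under full rank they give the normal player $i$ the same payoff. Hence $(\bar\sigma_1,\bar\sigma_2)$ is a Nash equilibrium of the true game with the required distribution.

Finally, if $\rho_2=0$ and player 2's posterior never changes, his histories have the same distribution against every type of player 1 that has positive probability. The hypothesis then holds. □
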